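# A one-step proof of the diffusion time bounds for asynchronous gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard, Fellus and Garnier bounded the number of messages that an asynchronous gossip protocol needs to reach every node of a network. We derive their generic bound by expanding one square and summing over the messages. The argument uses no generating function, no geometric variable and no coupling, and it does not need the Markov property. A second one-step inequality proves their bound for bottlenecked graphs with the stated constants, together with an exponential tail. It also proves their bound for fully connected graphs, once a misprinted constant is corrected.

## I. Introduction

Sum-weight gossip protocols compute an average over a network by sending one-way messages along random links. A node cannot take a value into account before some chain of messages has brought it there. A stopping rule for such a protocol therefore needs a bound on the diffusion time $T_N$, the number of messages after which a given source has reached all $N$ nodes.

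The main result of Picard, Fellus and Garnier [1, Theorem 4] is such a bound. Let $\alpha_k$ be the probability that the next message reaches a new node, given that $k$ nodes are reached, and set

$$
\mu=\sum_{k=1}^{N-1}\frac1{\alpha_k},\qquad
\sigma^2=\sum_{k=1}^{N-1}\left(\frac1{\alpha_k^2}-\frac1{\alpha_k}\right). \tag{1}
$$

Then $T_N\ge\mu+\sigma/\sqrt\delta$ with probability at most $\delta$. Explicit versions follow for fully connected graphs and in terms of the Cheeger constant [1, Theorems 5 and 6].

In this paper, we compare the protocol with a deterministic schedule that allows $1/\alpha_k$ messages for going from $k$ to $k+1$ nodes. We show that the mean square of the delay on this schedule never exceeds $\sigma^2$, and Markov's inequality does the rest. The $\alpha_k$ only have to be lower bounds. This matters on a general graph, where the true probability depends on which nodes are reached.

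The paper is arranged as follows. Section II reviews the existing proofs. Section III sets up the model and proves the generic bound. Sections IV and V treat fully connected and bottlenecked graphs, and Section VI compares the constants. All logarithms are natural, and $0<\delta\le1$.

## II. Related work

### A. Sums of waiting times

The proof in [1] computes the generating function of $T_N$ by recursion, differentiates it twice and applies Chebyshev's inequality. The shortest earlier route that we know avoids the generating function and takes four steps:

1. Cut the process at the times when a new node is reached, and bound the conditional law of each waiting time by a geometric law.
2. Replace these dependent waiting times by independent ones, using a stochastic domination lemma.
3. Compute and add the means and variances of the geometric variables.
4. Apply Chebyshev's inequality.

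This is the fitness level method. Doerr [2, Lemma 10 and Section 4] gives the domination step, and Witt [3] gives exponential tails for the resulting sum. Alistarh, Rybicki and Voitovych [4, Lemma 9] use the same domination for graphs of given edge expansion. A conductance bound up to constant factors was obtained earlier by Mosk-Aoyama and Shah [5].

Our proof replaces the first three steps by the single inequality (4). It also works directly with probabilities conditioned only on the current number of reached nodes, as they are defined in [1], whereas the first two steps condition on the whole past.

The saving is smallest on the fully connected graph, where the waiting times are already independent. That case has been studied in detail by Janson [6] and by Mocquard *et al.* [7]. To our recollection, the factor $(N-2)^2$ of Section IV and the underlying ratio $(N-k)/(k-1)$ already appear in [7], and we claim no novelty for them.

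### B. One-step arguments

Measuring progress by $\sum 1/\alpha_k$ is a standard device of drift analysis; see Lehre and Witt [8]. The closest argument to ours is that of Aldous [9, Lemma 1]. He bounds the variance of a hitting time of a Markov chain by squaring the martingale "elapsed time plus expected remaining time". We square the positive part of an explicit substitute for this martingale, so lower bounds on the transition probabilities suffice and no Markov structure is needed. The first half of the proof of Proposition 2 is the usual multiplicative drift argument, also covered by [8].

## III. Generic bound on the hitting time

Let $\mathcal G$ be a strongly connected graph with $N\ge2$ nodes. Its edge set $E$ consists of ordered pairs (sender, receiver), so a two-way link counts twice. At each step an edge is drawn uniformly, independently of the past, and the receiver becomes reached if the sender is reached. Initially only the source is reached. We write $R(t)$ for the number of reached nodes after $t$ messages, and $T_k=\inf\{t: R(t)=k\}$.

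The generic bound uses very little of this model. We only need that $R(t)\in\{1,\dots,N\}$ starts at $1$, has increments $0$ or $1$, and satisfies

$$
\Pr[R(t+1)=k+1\mid R(t)=k]\ \ge\ \alpha_k \tag{2}
$$

for all $t$ and all $k<N$ with $\Pr[R(t)=k]>0$. Here $\alpha_k\in(0,1]$, and we exclude the deterministic case in which every $\alpha_k$ is $1$, so that $\sigma>0$. The setting of [1] is the case of equality in (2).

Writing $a^+=\max(a,0)$, we define the delay after $t$ messages by

$$
L_t=\Bigl(\min(t,T_N)-\sum_{k=1}^{R(t)-1}\frac1{\alpha_k}\Bigr)^+. \tag{3}
$$

**Proposition 1.** *Under (2), we have $\mathbb E[L_n^2]\le\sigma^2$ for every integer $n\ge0$.*

*Proof.* Let $D_t$ be the increment, from $t$ to $t+1$, of the expression inside the brackets in (3). If $R(t)=N$, then $D_t=0$. If $R(t)=k<N$, then $D_t=1-1/\alpha_k$ when a new node is reached, and $D_t=1$ otherwise. Since $0\le L_{t+1}\le|L_t+D_t|$, we have

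$$
L_{t+1}^2-L_t^2\ \le\ (2L_t+1)D_t+D_t(D_t-1). \tag{4}
$$

The first term on the right has nonpositive expectation. Indeed, given $R(t)=k<N$, the delay $L_t$ is a constant by (3), and the mean of $D_t$ is at most $0$ by (2).

The second term vanishes unless $R$ moves from some $k$ to $k+1$, and it then equals $1/\alpha_k^2-1/\alpha_k\ge0$. Each such move happens at most once, so these terms add up to at most $\sigma^2$.

As $L_0=0$, summing (4) over $t<n$ and taking expectations gives the claim. ∎

The main theorem of [1] follows at once.

**Theorem 1.** *Under (2), with probability at most $\delta$,*

$$
T_N\ \ge\ \sum_{k=1}^{N-1}\frac1{\alpha_k}
+\sqrt{\frac1\delta\sum_{k=1}^{N-1}\left(\frac1{\alpha_k^2}-\frac1{\alpha_k}\right)}.
$$

*Proof.* The event is $\{T_N\ge n\}$ with $n=\lceil\mu+\sigma/\sqrt\delta\rceil$. On this event, (3) gives $L_n\ge n-\mu\ge\sigma/\sqrt\delta$. Apply Markov's inequality to $L_n^2$. ∎

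The explicit bounds of [1] need a further argument. They are obtained there by estimating a harmonic sum from above by a logarithm, and these estimates fail for large $N$ because $\sum_{j\le n}1/j=\log n+0.577\ldots+o(1)$. We recover the logarithms by using a product instead of a sum.

For a set $S$ of nodes, let $\partial S$ be the set of edges leaving $S$. When the reached set is $S$, the next message reaches a new node with probability $|\partial S|/|E|$, whatever the past.

**Proposition 2.** *Suppose that $|\partial S|/|E|\ge c\,m_{|S|}$ for all nonempty proper sets $S$, where $0<c<1$, $m_1=m_{N-1}=1$, and $m_k>1$ for the other values of $k$. Set*

$$
C=\prod_{k=2}^{N-2}\frac{m_k}{m_k-1},\qquad \theta=-\log(1-c)\ge c,
$$

*with empty products equal to $1$. Then, for all $x>0$,*

$$
\Pr\left[T_N\ge 2+\frac{\log C+x}{\theta}\right]\le(1+x)e^{-x}\le\frac2{x^2}.
$$

*Proof.* Let $g(N)=0$ and $g(k)=\prod_{j=k}^{N-2}m_j/(m_j-1)$ for $2\le k<N$. For these $k$ we have $g(k)\ge1$ and $g(k)-g(k+1)=g(k)/m_k$. This decrease occurs with conditional probability at least $cm_k$. From time $T_2$ on, each message therefore multiplies the expectation of $g(R(t))$ by at most $1-c$. Since $g(2)\le C$, we get, for integers $n\ge0$,

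$$
\Pr[T_N-T_2>n\mid T_2]\le Ce^{-\theta n}.
$$

Since $m_1=1$, we also have $\Pr[T_2>n]\le e^{-\theta n}$.

Put $A=\theta(T_2-1)$ and $B=\theta(T_N-T_2-1)-\log C$. An integer $X$ satisfies $X-1\ge v$ exactly when $X>\lceil v\rceil$. Hence $\Pr[A\ge u]$ and $\Pr[B\ge u\mid A]$ are both at most $\min(1,e^{-u})$, for every real $u$. The event in the statement is $\{A+B\ge x\}$, and

$$
\begin{aligned}
\Pr[A+B\ge x]&\le\mathbb E\bigl[\min(1,e^{A-x})\bigr]
=\int_0^1\Pr[A\ge x+\log v]\,dv\\
&\le\int_0^1\min(1,e^{-x}/v)\,dv=(1+x)e^{-x}.
\end{aligned}
$$

Finally, $x^2e^{-x}+x^3e^{-x}\le4e^{-2}+27e^{-3}<2$. ∎

In both of the following cases, the product $C$ telescopes.

## IV. Case of fully connected graphs

Here a set of $k$ nodes has $|\partial S|/|E|=k(N-k)/(N(N-1))$. We thus take $c=1/N$ and $m_k=k(N-k)/(N-1)$. For $N\ge3$, this gives

$$
C=\prod_{k=2}^{N-2}\frac{k}{k-1}\cdot\frac{N-k}{N-k-1}=(N-2)^2.
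$$

By convexity, $\theta=\int_{N-1}^N du/u\ge1/(N-\tfrac12)$. Proposition 2 then yields

$$
\Pr\Bigl[T_N\ge2+\bigl(N-\tfrac12\bigr)\bigl(2\log(N-2)+x\bigr)\Bigr]\le(1+x)e^{-x}. \tag{5}
$$

We can put this bound in the form used in [1].

**Theorem 2.** *On the fully connected graph, with probability at most $\delta$,*

$$
T_N\ge2(N-1)\log(N+1)+\frac{\pi(N-1)}{\sqrt{3\delta}}.
$$

*Proof.* For $N=2$, use Theorem 1 with $\mu=2\le2\log3$ and $\sigma=\sqrt2\le\pi/\sqrt3$.

For $N\ge3$, take $x=\sqrt{2/\delta}$ in (5), so that the probability is at most $\delta$. We have $2(N-1)\log\frac{N+1}{N-2}\ge\frac{6(N-1)}{N+1}\ge3$. The tangent to $\log$ at $3$ gives $\log(N-2)\le N/3$. The threshold in (5) is therefore at most

$$
2(N-1)\log(N+1)+\frac{(N-3)/3+\sqrt2\,(N-\tfrac12)}{\sqrt\delta}.
$$

The last numerator is at most $\pi(N-1)/\sqrt3$. This follows by comparing the values at $N=3$ ($3.53\ldots<3.62\ldots$) and the slopes ($1.74\ldots<1.81\ldots$). ∎

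Theorem 5 of [1] is printed with $3\sqrt\delta$ in place of $\sqrt{3\delta}$. The variance bound on which it rests [1, Proposition 7] leads to $\sqrt{3\delta}$, and Section VI shows that the printed version is false.

## V. Case of graphs with bottlenecks

The Cheeger constant of $\mathcal G$ is

$$
\Phi=\min_{0<|S|<N}\frac{|\partial S|}{\min(|S|,N-|S|)}.
$$

Its definition is exactly the hypothesis of Proposition 2 with $c=\Phi/|E|$ and $m_k=\min(k,N-k)$. This leads to the final theorem of [1], with its constants unchanged.

**Theorem 3.** *For all $x>0$,*

$$
\Pr\left[T_N\ge\frac{|E|}{\Phi}\left(2\log\Bigl(\frac N2+1\Bigr)+x\right)\right]\le(1+x)e^{-x}. \tag{6}
$$

*In particular, with probability at most $\delta$,*

$$
T_N\ge\frac{2|E|}{\Phi}\log\Bigl(\frac N2+1\Bigr)+\frac{\pi|E|}{\Phi\sqrt{3\delta}}.
$$

*Proof.* The boundaries of the $N$ singletons are disjoint, so $c\le1/N$. The factors of $C$ with $k\le N/2$ telescope to at most $N/2$, and so do the remaining factors. Hence $C\le(N/2)^2$. Moreover, $c\le1/N\le2/(N+2)\le\log(1+2/N)$. It follows that

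$$
2+\frac{\log C+x}{\theta}\le\frac{2c+2\log(N/2)+x}{c}\le\frac{2\log(N/2+1)+x}{c},
$$

and Proposition 2 gives (6). For $x=\pi/\sqrt{3\delta}$, the probability is at most $2/x^2=6\delta/\pi^2\le\delta$. ∎

A spectral bound comes from the same proposition, without Cheeger's inequality.

**Corollary 1.** *Suppose that $N\ge3$ and that all links are two-way. Let $\lambda_2$ be the second smallest eigenvalue of the combinatorial Laplacian. Then, for all $x>0$,*

$$
\Pr\left[T_N\ge\frac{N|E|}{(N-1)\lambda_2}\,(2\log N+x)\right]\le(1+x)e^{-x}.
$$

*Proof.* For $|S|=k$, the Rayleigh quotient of $\mathbf 1_S-\frac kN\mathbf 1$ gives $|\partial S|\ge\lambda_2k(N-k)/N$. Apply Proposition 2 with the $m_k$ of Section IV and $c=(N-1)\lambda_2/(N|E|)$. The singletons again give $c\le1/N$, so $2c+\log C\le2/N+2\log(N-2)\le2\log N$. ∎

This differs from Corollary 1 of [1], which replaces $\Phi$ in a denominator by $\sqrt{2\lambda_2}$. That replacement is justified there by an upper bound on $\Phi$, whereas a lower bound is needed. We make no claim about that statement.

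## VI. Numerical comparison

We first compare the two forms of Theorem 3. The table shows the term added to $2\log(N/2+1)$, in units of $|E|/\Phi$.

| $\delta$ | $\pi/\sqrt{3\delta}$, as in [1] | sufficient $x$ in (6) |
|---|---|---|
| 0.05 | 8.11 | 4.75 |
| 0.01 | 18.14 | 6.64 |
| 0.001 | 57.36 | 9.24 |

Next, we compare the fully connected bounds with the limit law. Give the links of the complete graph independent exponential lengths of mean $1$, and let $Y_N$ be the largest distance from a fixed node. Janson [6] showed that $NY_N-2\log N$ converges in distribution to the sum $W$ of two independent standard Gumbel variables. Its tail is

$$
\Pr[W\ge x]=1-2e^{-x/2}K_1(2e^{-x/2}),
$$

where $K_1$ is the modified Bessel function of the second kind.

If our messages are sent at the times of a Poisson process of rate $N(N-1)$, then $R$ leaves $k$ at rate $k(N-k)$, and the diffusion ends at a time distributed as $Y_N$. The number $T_N$ differs from $N(N-1)$ times this time by $O(\sqrt{N\log N})$ in probability. Thus $T_N/(N-1)-2\log(N+1)$ also converges in distribution to $W$.

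Since $\Pr[W\ge x]\sim xe^{-x}$ as $x\to\infty$, the tail in (5) is asymptotically sharp. For $\delta=\pi^2/81\approx0.122$, the printed form of [1, Theorem 5] would imply $\Pr[W\ge3]\le\delta$. In fact $\Pr[W\ge3]\approx0.147$, so its constant has to be corrected.

## VII. Conclusion

We proved the generic diffusion bound of [1] by summing one inequality for the squared delay of the protocol. The proof needs only lower bounds on the probability of reaching a new node, so it applies directly to any network. A multiplicative version gives the Cheeger bound of [1] as stated, the corrected bound for fully connected graphs, and a spectral bound. In these three cases it also improves the dependence on the failure probability from $1/\sqrt\delta$ to order $\log(1/\delta)$.
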